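# A short derivation of the MSE and MISE of the varying kernel density estimator on $\mathbb R_+$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Mean Squared Error and Mean Integrated Squared Error expansions of Mnatsakanov and Sarkisian (2012) for their inverse gamma kernel estimator. The assumptions are theirs: the density $f$ has a bounded continuous second derivative and, for the integrated error, $f(x)/x$ and $\{x^2f''(x)\}^2$ are integrable. One integration by parts gives an exact formula for the bias. The same formula controls the variance, and no Taylor remainder has to be estimated. The remaining theorems of that paper are also recovered, one with a corrected constant, and $L_1$-consistency is extended to all densities on $\mathbb R_+$.

*Keywords:* Varying kernel density estimator; Mean Squared Error; Mean Integrated Squared Error; Stein identity; $L_1$-consistency

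## 1. Introduction

Suppose that a probability density function (pdf) $f$ on $\mathbb R_+=(0,\infty)$ is to be estimated from a random sample. Kernels supported by $\mathbb R_+$ were used for this purpose in Chen (2000) and Scaillet (2004). Mnatsakanov and Sarkisian (2012), cited below as MS, introduced a varying kernel density estimator (vKDE) $\widehat f_\alpha$ built from inverse gamma densities. Their main result, Theorems 3.1 and 4.1, gives the leading terms of its Mean Squared Error (**MSE**) and Mean Integrated Squared Error (**MISE**). It assumes that $f''$ is bounded and continuous and, for the **MISE**, that the integrals (4.1) and (4.2) below are finite.

The argument in MS follows the pattern of Mnatsakanov and Ruymgaart (2006) and involves three separate limits. First, a Taylor remainder must be $o(1/\alpha)$, which is usually shown by splitting the integral and bounding a higher central moment. Second, the normalized squared kernels must form a $\delta$-sequence. Third, the pointwise remainders must stay negligible after integration over $\mathbb R_+$. In MS these steps are asserted without the supporting estimates. For related estimators, Hoffmann and Jones (2015) use Gaussian approximations and Taylor series, while Geenens (2017) uses Mellin transforms. The mean of $\widehat f_\alpha$ is the Gamma operator of Lupaş and Müller (1967) applied to $f$, so the bias expansion is a Voronovskaya formula for that operator (see also Abel and Ivan (2003)).

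In this note all three steps are replaced by the use of one identity, valid for $\alpha>1$ when $f''$ is bounded and continuous:
$$\mathbf E\widehat f_\alpha(x)-f(x)=\frac{x^2}{2(\alpha-1)}\,\mathbf Ef''(xZ_\alpha).$$
Here $Z_\alpha$ is an explicit random variable that depends on neither $x$ nor $f$ and tends to 1. The bias expansion follows by bounded convergence. The variance needs no new limit, because the square of the kernel is a multiple of another kernel of the same family. For the **MISE**, a change of scale gives the upper bound and Fatou's lemma gives the lower bound.

The identity is an instance of the centered equilibrium transformation of Pike and Ren (2014, Theorem 3.2), which builds on the zero bias transformation of Goldstein and Reinert (1997). The computation in (3.1) is that of Pike and Ren, carried out here with the classical Pearson (or Stein) relation for the inverse gamma law. The inequalities in Section 4 are standard tools for traditional kernel estimators; see Devroye and Györfi (1985) and Tsybakov (2009). The contribution of this note is to combine these ideas into a short and complete proof for the vKDE. No result of the works just cited is assumed.

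Section 2 records two properties of the kernel. The **MSE** is obtained in Section 3, and the **MISE** and $L_1$-consistency in Section 4. Theorems are numbered as in MS. The proof of the main result does not use Theorems 3.2, 4.2 or 4.3.

## 2. Preliminaries and assumptions

Let $X_1,\dots,X_n$ be independent with pdf $f$ on $\mathbb R_+$. For real $\alpha>1$ and $x>0$ the vKDE is
$$\widehat f_\alpha(x)=\frac1n\sum_{i=1}^nK_\alpha(x,X_i),\qquad K_\alpha(x,t)=\frac{(\alpha x)^{\alpha+1}}{\Gamma(\alpha+1)}\,t^{-\alpha-2}e^{-\alpha x/t}.\tag{2.1}$$
Put $f_\alpha(x)=\mathbf EK_\alpha(x,X_1)$ and $v_\alpha(x)=\mathbf{Var}\,K_\alpha(x,X_1)$. Neither depends on $n$, and
$$\mathbf{MSE}\{\widehat f_\alpha(x)\}=\frac{v_\alpha(x)}n+\{f_\alpha(x)-f(x)\}^2.$$
The **MISE** is the integral of this expression over $\mathbb R_+$. The smoothness assumption of MS is
$$f\in C^{(2)}(\mathbb R_+),\qquad M=\sup_{t>0}|f''(t)|<\infty.\tag{2.2}$$

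Consider the inverse gamma pdfs with shapes $\alpha+1$ and $\alpha-1$:
$$p(y)=\frac{\alpha^{\alpha+1}}{\Gamma(\alpha+1)}\,y^{-\alpha-2}e^{-\alpha/y},\qquad q(y)=\frac{\alpha^{\alpha-1}}{\Gamma(\alpha-1)}\,y^{-\alpha}e^{-\alpha/y},\qquad y>0.$$
Since $K_\alpha(x,t)=p(t/x)/x$, we have $f_\alpha(x)=\int_0^\infty f(xy)p(y)\,dy$. The first property of the kernel is obtained by differentiating $q$:
$$q'(y)=-\alpha(y-1)y^{-2}q(y)=-(\alpha-1)(y-1)p(y).\tag{2.3}$$
The second is obtained by squaring $K_\alpha$:
$$K_\alpha^2(x,t)=\frac{B_\alpha}x\,K_{2\alpha+2}\Big(\frac{\alpha x}{\alpha+1},t\Big),\qquad B_\alpha=\frac{\Gamma(2\alpha+3)}{\alpha\,2^{2\alpha+3}\,\Gamma^2(\alpha+1)}.\tag{2.4}$$
By Stirling's formula, $\Gamma(2\alpha+1)/\Gamma^2(\alpha+1)\sim4^\alpha/\sqrt{\pi\alpha}$. Hence $B_\alpha\sim\sqrt\alpha/(2\sqrt\pi)$ as $\alpha\to\infty$.

Finally, let $V_\alpha$ have pdf $q$, let $U$ be independent of $V_\alpha$ with pdf $2u$ on $(0,1)$, and define
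$$Z_\alpha=1-U+UV_\alpha>0.$$
The variable $1/V_\alpha$ is gamma with shape $\alpha-1$ and rate $\alpha$, so its mean tends to 1 and its variance to 0. Therefore $Z_\alpha\to1$ in probability.

## 3. Bias and MSE

Assume (2.2), fix $x>0$, and write $z=1-u+uy$. Then
$$f(xy)-f(x)=x(y-1)\int_0^1f'(xz)\,du.$$
Integrate this against $p(y)$, apply (2.3), and integrate by parts in $y$:
$$\begin{aligned}
f_\alpha(x)-f(x)&=-\frac{x}{\alpha-1}\int_0^1\!\!\int_0^\infty f'(xz)\,q'(y)\,dy\,du\\
&=\frac{x^2}{\alpha-1}\int_0^1\!\!\int_0^\infty u\,f''(xz)\,q(y)\,dy\,du
=\frac{x^2}{2(\alpha-1)}\,\mathbf Ef''(xZ_\alpha).
\end{aligned}\tag{3.1}$$
The integrals converge absolutely and the boundary terms vanish. Indeed, $|f'(xz)|\le|f'(x)|+Mx|y-1|$, both $q$ and $q'$ tend to 0 at the origin, and $q(y)$ and $yq'(y)$ are $O(y^{-\alpha})$ at infinity, with $\alpha>1$.

Since $f''$ is bounded and continuous and $Z_\alpha\to1$ in probability,
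$$\mathbf Ef''(xZ_\alpha)\to f''(x),\qquad\text{as }\alpha\to\infty.\tag{3.2}$$

Formula (3.1) also shows that $|f_\beta(s)-f(s)|\le Ms^2/\{2(\beta-1)\}$ for all $\beta>1$ and $s>0$. Thus $f_\beta(s)\to f(x)$ whenever $\beta\to\infty$ and $s\to x$. By (2.4) and $B_\alpha\to\infty$,
$$\frac{v_\alpha(x)}{B_\alpha}=\frac1x\,f_{2\alpha+2}\Big(\frac{\alpha x}{\alpha+1}\Big)-\frac{f_\alpha^2(x)}{B_\alpha}\to\frac{f(x)}x,\qquad\text{as }\alpha\to\infty.\tag{3.3}$$
Relations (3.1)–(3.3) and $B_\alpha\sim\sqrt\alpha/(2\sqrt\pi)$ prove the pointwise part of the main result.

**Theorem 3.1.** *If (2.2) holds, then for every $x>0$, as $\alpha\to\infty$,*
$$\mathbf{Bias}\{\widehat f_\alpha(x)\}=\frac{x^2f''(x)}{2(\alpha-1)}+o\Big(\frac1\alpha\Big),\qquad
\mathbf{Var}\{\widehat f_\alpha(x)\}=\frac{\sqrt\alpha}{2n\sqrt\pi}\,\frac{f(x)}x+o\Big(\frac{\sqrt\alpha}n\Big),$$
*uniformly in $n$. In particular, for $\alpha=\alpha(n)\sim n^{2/5}$,*
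$$\mathbf{MSE}\{\widehat f_\alpha(x)\}=n^{-4/5}\Big[\frac{f(x)}{2x\sqrt\pi}+\frac{x^4\{f''(x)\}^2}4\Big]+o(n^{-4/5}).$$

MS also study a second estimator, which is the first one evaluated at a nearby point. For $\alpha>2$,
$$f_\alpha^*(x)=\frac1n\sum_{i=1}^n\frac{(\alpha x/X_i)^\alpha e^{-\alpha x/X_i}}{X_i\,\Gamma(\alpha)}=\widehat f_{\alpha-1}(x_\alpha),\qquad x_\alpha=x+\frac x{\alpha-1}.$$
By (3.1) its bias equals
$$f(x_\alpha)-f(x)+\frac{x_\alpha^2}{2(\alpha-2)}\,\mathbf Ef''(x_\alpha Z_{\alpha-1}).$$
The arguments for (3.2) and (3.3) give the same limits when $(\alpha,x)$ is replaced by $(\alpha-1,x_\alpha)$, because $x_\alpha\to x$. This proves the next statement.

**Theorem 3.2.** *If (2.2) holds, then for every $x>0$, as $\alpha\to\infty$, the variance of $f^*_\alpha(x)$ has the expansion given in Theorem 3.1, and*
$$\mathbf{Bias}\{f_\alpha^*(x)\}=\frac{xf'(x)}{\alpha-1}+\frac{\alpha^2x^2f''(x)}{2(\alpha-1)^2(\alpha-2)}+o\Big(\frac1\alpha\Big).$$
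*In particular, for $\alpha\sim n^{2/5}$,*
$$\mathbf{MSE}\{f_\alpha^*(x)\}=n^{-4/5}\Big[\frac{f(x)}{2x\sqrt\pi}+\Big\{xf'(x)+\frac{x^2f''(x)}2\Big\}^2\Big]+o(n^{-4/5}).$$

**Remark 3.1.** The bias agrees with Theorem 3.2 of MS, but the **MSE** printed there omits the cross term $x^3f'(x)f''(x)$. For example, if $f(x)=e^{-x}$, the two leading bias terms cancel at $x=2$.

## 4. MISE and $L_1$-consistency of $\widehat f_\alpha$

### 4.1. MISE rate of convergence

The integrability conditions of MS are
$$C_0=\int_0^\infty\frac{f(x)}x\,dx<\infty,\tag{4.1}$$
$$C_1=\int_0^\infty\{x^2f''(x)\}^2dx<\infty.\tag{4.2}$$
Both constants are positive, the second because no affine function is a pdf on $\mathbb R_+$.

**Theorem 4.1.** *If (2.2), (4.1) and (4.2) hold, then, as $\alpha\to\infty$ and uniformly in $n$,*
$$\mathbf{MISE}\{\widehat f_\alpha\}\sim\frac{C_0\sqrt\alpha}{2n\sqrt\pi}+\frac{C_1}{4\alpha^2}.$$
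*The right-hand side is smallest at $\alpha=n^{2/5}(2C_1\sqrt\pi/C_0)^{2/5}$. For this choice, as $n\to\infty$,*
$$\mathbf{MISE}\{\widehat f_\alpha\}\sim\frac54\Big(\frac{C_0}{2\sqrt\pi}\Big)^{4/5}C_1^{1/5}\,n^{-4/5}.$$

**Proof.** A gamma integral gives $\int_0^\infty K_\alpha^2(x,t)\,dx=B_\alpha/t$, so
$$\int_0^\infty\frac{v_\alpha(x)}{B_\alpha}\,dx\le\frac1{B_\alpha}\,\mathbf E\int_0^\infty K_\alpha^2(x,X_1)\,dx=C_0.\tag{4.3}$$
Jensen's inequality and the substitution $s=xZ_\alpha$ give
$$\int_0^\infty\{x^2\,\mathbf Ef''(xZ_\alpha)\}^2dx\le\mathbf E\int_0^\infty\{x^2f''(xZ_\alpha)\}^2dx=C_1\,\mathbf EZ_\alpha^{-5}.\tag{4.4}$$
By convexity of $z\mapsto z^{-5}$,
$$\mathbf EZ_\alpha^{-5}\le\mathbf E(1-U+UV_\alpha^{-5})=\frac13+\frac23\prod_{j=-1}^{3}\Big(1+\frac j\alpha\Big)\to1.$$
So the left-hand sides of (4.3) and (4.4) have upper limits at most $C_0$ and $C_1$. By (3.3), (3.2) and Fatou's lemma, their lower limits are at least $C_0$ and $C_1$. In view of (3.1), this means that
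$$\int_0^\infty v_\alpha(x)\,dx\sim\frac{C_0\sqrt\alpha}{2\sqrt\pi},\qquad\int_0^\infty\{f_\alpha(x)-f(x)\}^2dx\sim\frac{C_1}{4\alpha^2}.$$
Divide the first relation by $n$ and add the second. Minimizing the resulting sum over $\alpha$ gives the remaining assertions. $\square$

When $f$ has only one derivative, MS replace (4.2) by
$$C_2=\int_0^\infty\{xf'(x)\}^2dx<\infty.\tag{4.5}$$
They also take $f'$ to be bounded, which is not needed.

**Theorem 4.2.** *If $f$ is locally absolutely continuous and (4.1) and (4.5) hold, then for all $\alpha>1$,*
$$\mathbf{MISE}\{\widehat f_\alpha\}\le\frac{B_\alpha C_0}n+\frac{C_2}\alpha+\frac{C_2}{\alpha^2}.$$
*In particular, for $\alpha=n^{2/3}(4C_2\sqrt\pi/C_0)^{2/3}$,*
$$\mathbf{MISE}\{\widehat f_\alpha\}\le\frac3{2^{2/3}}\Big(\frac{C_0}{2\sqrt\pi}\Big)^{2/3}C_2^{1/3}\,n^{-2/3}+o(n^{-2/3}).$$

**Proof.** The variance is covered by (4.3), which uses only (4.1). For the bias, apply Minkowski's inequality to $f(xy)-f(x)=\int_1^yxf'(xs)\,ds$:
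$$\|f(\cdot\,y)-f\|_{L_2}\le\sqrt{C_2}\,\Big|\int_1^ys^{-3/2}ds\Big|=2\sqrt{C_2}\,|1-y^{-1/2}|.$$
Let $\eta$ be gamma with shape $\alpha+1$ and rate $\alpha$, so that $1/\eta$ has pdf $p$. Since $4/(1+\sqrt\eta)^2\le\eta^{-1/2}\le(1+\eta^{-1})/2$, Jensen's inequality yields
$$\|f_\alpha-f\|_{L_2}^2\le4C_2\,\mathbf E(1-\sqrt\eta)^2\le\frac{C_2}2\,\mathbf E\{(\eta-1)^2(1+\eta^{-1})\}.$$
The last expectation, which also occurs in MS, equals $\mathbf E(\eta^2-\eta-1+\eta^{-1})=2(\alpha+1)/\alpha^2$. This proves the first bound. The second follows from $B_\alpha\sim\sqrt\alpha/(2\sqrt\pi)$. $\square$

### 4.2. $L_1$-consistency

In MS the next result is obtained when $f''$ is bounded and both $f(x)/x$ and $x^2|f''(x)|$ are integrable. Scheffé's argument and approximation by smooth densities remove these conditions.

**Theorem 4.3.** *For every pdf $f$ on $\mathbb R_+$, $\mathbf E\|\widehat f_\alpha-f\|_{L_1}\to0$ as $\alpha\to\infty$ and $\sqrt\alpha/n\to0$.*

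**Proof.** Since $\int_0^\infty K_\alpha(x,t)\,dx=1+1/\alpha$ and $|a-b|=a-b+2(b-a)_+$,
$$\mathbf E\|\widehat f_\alpha-f\|_{L_1}=\frac1\alpha+2\int_0^\infty\mathbf E\{f(x)-\widehat f_\alpha(x)\}_+\,dx.$$
The integrand is at most $f(x)$. Under (2.2) it tends to 0 by Theorem 3.1, and dominated convergence proves the claim in this case.

For general $f$ and $\varepsilon>0$, choose a smooth compactly supported pdf $g$ on $\mathbb R_+$ with $\|f-g\|_{L_1}\le\varepsilon$. By maximal coupling, take independent pairs $(X_i,X_i')$ with marginal pdfs $f$ and $g$ and $\mathbf P(X_i\ne X_i')\le\varepsilon/2$. The estimator $\widehat g_\alpha$ based on the $X_i'$ satisfies
$$\mathbf E\|\widehat f_\alpha-\widehat g_\alpha\|_{L_1}\le(1+1/\alpha)\,\varepsilon.$$
The first case applies to $g$, so $\limsup\mathbf E\|\widehat f_\alpha-f\|_{L_1}\le2\varepsilon$. Let $\varepsilon\to0$. $\square$
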